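# Local Automata Cascades: Polynomial-Time Query Learning with Resets or Flip-Flops

Claude

*Autonomous unpublished manuscript*

## Abstract

A cascade of $d$ small automata can have exponentially many states, and yet its sample complexity is nearly linear in $d$. We ask when the time needed to learn it is also polynomial in $d$. We consider learners with membership and equivalence queries, and *local* cascades, in which each letter is addressed to one component.

Our main algorithm assumes that every component has a reset letter, and that the learner knows the letters and the reset of each component. The components are otherwise arbitrary. Their states are never observed, and their dependencies and their order are unknown. The algorithm returns an equivalent cascade in time polynomial in the total size of the component tables and in the length of counterexamples. It uses at most one counterexample per table entry.

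A second algorithm needs neither resets nor the assignment of letters to components. It runs in polynomial time on local cascades of flip-flops and one-letter counters of bounded degree.

If one-way functions exist, the main result fails when any one of locality, resets, and acyclicity is removed, already for three-state components.

## 1 Introduction

A cascade is a system of automata whose dependencies form no cycle. By the theorem of Krohn and Rhodes (1965), cascades of prime components express all regular languages. Ronca, Knorozova, and De Giacomo (2023) proposed cascades as hypotheses for learning. They bounded the sample complexity by roughly the number of components times the complexity of one component, and they named the design of learning algorithms as the next step.

There are two obstacles. The algorithm of Angluin (1987) builds the minimal automaton, which may be exponentially larger than the cascade. Moreover, a cascade can evaluate a Boolean circuit, so standard cryptographic assumptions rule out an efficient learner for all cascades. The question is which structure makes efficient learning possible, and whether acyclicity contributes to it. The sample complexity bound for finite classes does not tell, because its counting argument applies equally to systems with feedback.

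The bridge-building cascades of Ronca et al. have a feature that their analysis does not use: each letter concerns a single component, although its effect may depend on other components. We call such cascades *local*. We prove three results for learning with membership and equivalence queries.

- **Arbitrary components.** Suppose that each component of a local cascade has a reset letter, and that the learner knows the letters and the reset of each component. Then the cascade is learnable in time polynomial in the sum of the sizes of the component tables and in the length of counterexamples (Theorem 1). There is no restriction on depth and no genericity assumption. The learner sees one output bit per string.
- **Flip-flops and counters.** For flip-flops and one-letter counters of bounded degree, locality alone suffices. The learner need not know which letters share a component (Theorem 3).
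- **Hardness.** If one-way functions exist, none of the three structural assumptions of Theorem 1 can be dropped (Theorem 4). In particular, local systems with resets are efficiently learnable when they are acyclic, and they are not when feedback is allowed.

Theorem 1 also applies to an arbitrary cascade whose order is known, provided that experiments may step and reset its components one at a time (Corollary 2).

The main idea is that acyclicity lets the learner combine states taken from different runs, without knowing what those states are. It drives a downstream component with one string, resets everything upstream, and drives the next component with another string. This requires the order of the components, which is unknown. We show that whenever the procedure visibly fails, the failure can be traced to a dependency that the learner had missed.

**Example 1.** A workshop has $n$ bins and $n$ benches. The action $\mathrm{fill}_i$ fills bin $i$. The action $\mathrm{work}_i$ finishes bench $i$, provided that bin $i$ is full and the previous bench, if any, is finished. Every bin and every bench has an action that clears it. A lamp shows whether the last bench is finished. The learner sees the lamp and nothing else, and it does not know the rules.

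The proofs are in the appendix.

## 2 Preliminaries

**Strings and Tuples.** We write $[d]$ for $\{1,\dots,d\}$ and $\varepsilon$ for the empty string. Given sets $Q_1,\dots,Q_d$ and $J\subseteq[d]$, we write $Q_J$ for $\prod_{j\in J}Q_j$. Alphabets are finite, except in Theorem 2.

**Orders.** Let $\prec$ be a strict partial order on $[d]$. A set $U$ is *closed* if $j\prec i$ and $i\in U$ imply $j\in U$. The following two sets are closed and contain $i$:
$$
{\downarrow}i=\{i\}\cup\{j: j\prec i\},\qquad U_i=\{j: i\not\prec j\}.
$$

## 3 Learning Theory

**Exact Learning.** The target is a function $C:\Sigma^*\to\{0,1\}$. A *membership query* returns $C(w)$ for a chosen string $w$. An *equivalence query* submits a hypothesis $H$ that can be evaluated in polynomial time. It either confirms that $H=C$ or returns a *counterexample*, a string on which the two differ. We write $L$ for the length of the longest counterexample. A learner is *efficient* if its running time is polynomial in $L$ and in the size of the target.

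**Learning from Samples.** A *PAC learner* receives labelled strings from an unknown distribution. With probability $1-\eta$, it must return a hypothesis of error at most $\epsilon$. An exact learner becomes a PAC learner with membership queries if its $t$-th equivalence query is replaced by a test on $\lceil\epsilon^{-1}\ln(t(t+1)/\eta)\rceil$ fresh examples, cf. Angluin (1988).

## 4 Automata Cascades

We define networks first, so that cascades can be compared with systems that have feedback.

**Definition 1.** A *network* $C$ over $\Sigma$ has components $1,\dots,d$. Component $i$ consists of a non-empty set of letters $\Sigma_i$, a finite set of states $Q_i$ with initial state $0$, a *dependency set* $J_i\subseteq[d]\setminus\{i\}$, and a transition function
$$
\delta_i:\Sigma_i\times Q_i\times Q_{J_i}\to Q_i .
$$
The union of the sets $\Sigma_i$ is $\Sigma$. On a letter $a$, the components with $a\in\Sigma_i$ are updated simultaneously, and the others keep their states. The network also has an output function $\theta:Q_{J_0}\to\{0,1\}$, where $J_0\subseteq[d]$. It is a *cascade* if the graph with an edge $j\to i$ for each $i\in[d]$ and $j\in J_i$ is acyclic.

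We write $q_i(w)$ for the state of component $i$ after the string $w$, and $C(w)$ for the output after $w$. A component $j$ is an *ancestor* of $i$ if there is a non-empty path from $j$ to $i$. The *degree* of $C$ is $\max_{0\le i\le d}|J_i|$. Its *size* is the number of entries in its tables:
$$
\|C\|=|Q_{J_0}|+\sum_{i=1}^d|\Sigma_i|\cdot|Q_i|\cdot|Q_{J_i}| .
$$

These cascades are the simple acceptor cascades of Ronca et al., with each input function merged into its transition function. Their output may also read the last letter, which we can accommodate with one more two-state component.

**Definition 2.** A network is *local* if the sets $\Sigma_i$ are pairwise disjoint. It is *resettable* if each $\Sigma_i$ has a letter $r_i$ that belongs to no other component and always sends component $i$ to $0$.

**Definition 3.** A *flip-flop* is a two-state component on which every letter, for fixed states of $J_i$, acts as the identity or as a constant. A *one-letter counter* is a component with a single letter and a map $f:Q_i\to Q_i$ such that the letter either applies $f$ or does nothing, according to the states of $J_i$.

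One-letter counters include modular and saturating counters with a conditional increment.

**Example 2.** The workshop is a local resettable cascade of $2n$ flip-flops, with degree at most two and size $O(n)$. Its minimal automaton has at least $2^n$ states. Indeed, two states that differ on a bin are told apart by clearing the benches, filling all other bins, and working the benches in order.

## 5 Expressivity of Local Cascades

Every cascade becomes local once its steps are split. Number the components of a cascade $C$ so that $J_i\subseteq[i-1]$. Its *stepped version* $C^{\mathrm{step}}$ has a letter $(a,i)$ for each $a\in\Sigma_i$, which updates component $i$ as $a$ does and affects nothing else. It also has a new reset letter for each component. Let $h(a)$ be the string of all letters $(a,i)$ in decreasing order of $i$, and extend $h$ to strings.

**Proposition 1.** *The cascade $C^{\mathrm{step}}$ is local and resettable, its size is at most $2\|C\|$, and $C(w)=C^{\mathrm{step}}(h(w))$ for every $w$.*

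The identity holds because each component is updated before the components that it reads. By the Krohn–Rhodes theorem, every regular language is therefore expressed by a local cascade of prime components, up to the coding $h$. For star-free languages, flip-flops suffice.

## 6 Learnability of Local Cascades

### 6.1 Results for Arbitrary Components

**Theorem 1.** *There is a deterministic algorithm that exactly learns every local resettable cascade $C$ from membership and equivalence queries, given only the sets $\Sigma_i$ and the letters $r_i$.*

*(i) It runs in time polynomial in $\|C\|$ and $L$.*

*(ii) It receives at most $\|C\|$ counterexamples.*

*(iii) Each hypothesis is a local resettable cascade whose $i$-th component has at most $|Q_i|$ states and a dependency set contained in $J_i$.*

The proof uses three lemmas. For a set $X$ of components, let $w|_X$ be the subsequence of the letters of $w$ that belong to components in $X$. We say that $w$ is *over* $X$ if $w=w|_X$. Let $\rho(X)$ be the string of the resets of $X$. A string $P$ *leaves $X$ clear* if $q_j(P)=0$ for all $j\in X$.

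The learner maintains a strict partial order $\prec$, initially empty, such that $j\prec i$ only if $j$ is an ancestor of $i$. A *new pair* is a pair $(j,i)$ such that $j$ is an ancestor of $i$ but $j\not\prec i$.

**Definition 4.** The *block* of a string $y$ for component $j$ is
$$
B_j(y)=y|_{{\downarrow}j}\;\rho({\downarrow}j\setminus\{j\}).
$$
A *schedule* for a closed set $U$ is a concatenation of one block for each component in $U$, where the block of $j$ comes before the block of $k$ whenever $k\prec j$.

If $\prec$ were the full ancestor relation, a schedule of blocks $B_j(y_j)$ would put each component $j$ in the state $q_j(y_j)$. The first two lemmas show that the learner gains information when schedules misbehave. In all three lemmas, "one can find" means with membership queries, in time polynomial in $d$ and in the lengths of the given strings.

**Lemma 1 (Reordering).** *Let $P$ leave a closed set $U$ clear, and let $W,W'$ be schedules for $U$ with the same blocks. If $C(PWZ)\ne C(PW'Z)$, then one can find a new pair.*

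**Lemma 2 (Replay).** *Let $P$ leave a closed set $U$ clear, let $y$ be over $U$, and let $W$ be a schedule of the blocks $B_j(y)$ for $j\in U$. If $C(PyZ)\neq C(PWZ)$, then one can find a new pair.*

Next we need experiments that examine one component alone.

**Definition 5.** A *test* for component $i$ is a pair of strings $\tau=(P,Z)$ such that $P$ leaves $U_i$ clear. Its value on a string $w$ is
$$
\tau(w)=C\big(P\;w|_{U_i}\;\rho(U_i\setminus\{i\})\;Z\big).
$$

The value $\tau(w)$ depends only on $q_i(w)$, even when $\prec$ is incomplete. The third lemma turns a difference in the output into a test.

**Lemma 3 (Localisation).** *Let $P$ leave a closed set $U$ clear. Let $K\subseteq U$ satisfy $j\prec k$ for all $j\in K$ and $k\notin U$. Let $y,y'$ be strings over $U$ of length at most $\ell$ such that*
$$
C(P\,y\,\rho(U\setminus K)\,Z)\ne C(P\,y'\rho(U\setminus K)\,Z).
$$
*Then one can find either a new pair, or a test $\tau$ for some $j\in K$ with $\tau(y)\ne\tau(y')$. The test has total length $|P|+|Z|+O(d(\ell+d))$.*

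The algorithm names the states of each component by their test values, and it fills in the tables from the counterexamples. Every inconsistency in a table yields a dependency or a further test.

**Corollary 1.** *Under the assumptions of Theorem 1, and for any distribution on strings of length at most $M$, the cascade $C$ is PAC learnable with membership queries from $O(\epsilon^{-1}\|C\|\log(\|C\|/\eta))$ examples. The time is polynomial in $\|C\|$, $M$, $1/\epsilon$, and $\log(1/\eta)$.*

**Corollary 2.** *Let $C$ be any cascade. Suppose that the learner is given the sets $\Sigma_i$, numbered so that $J_i\subseteq[i-1]$, and that it may ask membership queries to $C^{\mathrm{step}}$ and equivalence queries about $C$. Then it efficiently learns a cascade equivalent to $C$, with at most $\|C\|$ counterexamples.*

The alphabet need not be enumerated if the input functions are themselves learnable. Call an element of $Q_i\times Q_{J_i}$ a *configuration* of $i$, and let $N=|Q_{J_0}|+\sum_i|Q_i||Q_{J_i}|$.

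**Theorem 2.** *Let $C$ be a local resettable cascade over a possibly infinite alphabet. Suppose that the learner knows the resets and can efficiently tell which component a letter belongs to. Suppose also that, for each configuration $c$ of $i$ and each $S\subseteq Q_i$, the set*
$$
\{a\in\Sigma_i\setminus\{r_i\}:\delta_i(a,c)\in S\}
$$
*has size at most $t$ in a representation class $\Phi_i$ for which an efficient exact learner is given. Then $C$ is exactly learnable in time polynomial in $N$, $t$, and the bit length of the longest counterexample.*

### 6.2 Results for Flip-Flops and Counters

Many tasks have irreversible steps, and hence no resets. For the simplest components, resets are unnecessary. A set of global states is *$m$-conjunctive* if it is defined by a conjunction of any number of conditions, each involving at most $m$ components.

**Theorem 3.** *Let $s\ge2$ and $m\ge 1$. Let $C$ be a local network over $k$ letters in which every component has at most two states or is a one-letter counter with at most $s$ states. Suppose that the set of accepting global states is $m$-conjunctive, and that so is the set of global states changed by $a$, for each letter $a$. Put $D=(2ks^2)^m$.*

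*Given only $\Sigma$, $s$, and $m$, one can exactly learn $C$ from membership and equivalence queries, with at most $(k+1)D$ counterexamples and in time polynomial in $D$ and $L$.*

The assumption holds whenever the degree is less than $m$, but it also permits unbounded degree. The hypotheses are automata described by linear subspaces, and they need not be cascades.

**Example 3.** Theorem 3 covers the bridge-building cascades of Ronca et al. over their six-letter alphabet, with flip-flops and with counters. It also covers the tasks of their Example 5, taken with one letter per task. There the goal requires one of two groups of tasks, each of arbitrary size. A disjunction of two conjunctions is $2$-conjunctive. Hence such a problem with $d$ tasks is learned in polynomial time with $O(d^3)$ counterexamples, although its minimal automaton can have exponentially many states.

### 6.3 Hardness Results

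**Theorem 4.** *Assume that one-way functions exist. None of the following classes has an efficient exact learner, or a polynomial-time PAC learner with membership queries:*

*(a) local cascades of three-state components;*

*(b) local resettable networks of three-state components;*

*(c) resettable cascades of three-state components in which each letter belongs to at most three components;*

*(d) cascades of flip-flops in which each letter belongs to at most two components.*

*Without membership queries, the same holds for*

*(e) local resettable cascades of flip-flops.*

*All claims hold for degree at most four, even if the learner is given the sets $\Sigma_i$, the sets $J_i$, and the resets.*

### 6.4 Scope and Consequences of the Results

Parts (a), (b), and (c) remove resets, acyclicity, and locality from Theorem 1, respectively. Parts (a) and (d) show that Theorem 3 extends neither to all three-state components nor to two flip-flops per letter. Part (e) shows that both theorems need membership queries.

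The comparison with (b) shows what acyclicity contributes. With bounds on the degree and on the states and letters per component, cascades and networks both have descriptions of $O(d\log d)$ bits. Counting therefore gives them the same sample complexity bound. Yet among local resettable systems, only the cascades can be learned efficiently, assuming one-way functions.

Under the same bounds we have $\|C\|=O(d)$. For fixed $\epsilon$ and $\eta$, Corollary 1 then uses $O(d\log d)$ examples. This matches the order of the bound of Ronca et al., and membership queries let us attain it in polynomial time.

## 7 Related Work

The closest result is on learning circuits by *value injection* (Angluin et al. 2008, 2009). With equivalence queries added, it gives efficient learning of acyclic circuits of bounded fan-in from their output alone. There the gates have no memory, the wire values are known, and the learner can write any value on any wire. Our components have memory, their states are unknown, and they can be reached only by running the system. The idea of changing one component at a time in Lemma 3 comes from that work. Lemmas 1 and 2 replace the ability to inject values.

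Compositional automata learning has treated products with separately visible outputs (Moerman 2018), interleavings of independent machines (Labbaf et al. 2023), parallel compositions synchronising on shared actions (Neele and Sammartino 2023), and networks whose components can be queried directly (Fujinami et al. 2025). Muscholl and Walukiewicz (2022) learn sound deterministic negotiations in polynomial time. To our knowledge, none of these results gives a polynomial bound for components that read one another's hidden states.

Among recent results, Giapitzakis et al. (2025) prove statistical-query lower bounds for semiautomata, and Cheng (2026) learns random automata. Both measure complexity by the number of states. Rajaraman et al. (2026) bound the numbers of samples and queries for succinct classes of semiautomata. Borelli et al. (2026) study the succinctness of a variant of the cascade product.

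We use several known techniques. Setting variables in the reverse order of an acyclic dependency graph is familiar from planning (Williams and Nayak 1997). Classifying prefixes of counterexamples by tests follows Kearns and Vazirani (1994). Theorem 2 runs learners for sets of letters as Argyros and D'Antoni (2018) do. Theorem 3 combines the counterexample search of Rivest and Schapire (1993) with learning by closure (Valiant 1984; Helmbold, Sloan, and Warmuth 1992). Its description of two-state components by parities also occurs in net synthesis (Schmitt 1996). Hardness via pseudorandom functions goes back to Valiant (1984) and Goldreich, Goldwasser, and Micali (1986).

## 8 Conclusion

With queries, a local resettable cascade can be learned at a cost governed by the sum of the sizes of its components. Under a standard assumption, the absence of feedback is essential to this. We have not settled the case of local cascades of arbitrary prime components without resets, such as flip-flops combined with counters whose increment depends on other components.

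## A Proofs

### A.1 Basic Propositions

In Sections A.1–A.5, $C$ is a local resettable cascade, and $\prec$ is contained in its ancestor relation.

**Proposition 2.** *In a run from any global state, the final state of component $i$ is determined by the starting states of $i$ and its ancestors, together with the subsequence of the letters that belong to them.*

*Proof.* These components read only one another, and the other letters do not change them. ∎

**Proposition 3.** *If all components in ${\downarrow}j$ are at $0$, then running $B_j(y)$ leaves every component other than $j$ as it was. If a schedule for $U$ starts with all of $U$ at $0$, then each of its blocks starts under this condition.*

*Proof.* The block has letters of ${\downarrow}j$ only, and it ends by resetting all of these components except $j$. In a schedule, the blocks before that of $j$ belong to components outside ${\downarrow}j$. The second claim follows by induction along the schedule. ∎

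**Proposition 4.** *If $\tau$ is a test for $i$, then $\tau(w)$ depends only on $q_i(w)$.*

*Proof.* Let $\tau=(P,Z)$. By acyclicity, $U_i$ contains all ancestors of $i$. Since $P$ leaves $U_i$ clear, Proposition 2 shows that component $i$ is in state $q_i(w)$ after $P\,w|_{U_i}$. The resets then put the rest of $U_i$ at $0$. The components outside $U_i$ are as $P$ left them. Thus the global state in which $Z$ starts depends only on $q_i(w)$. ∎

### A.2 Proof of Lemma 1 (Reordering)

Two linear extensions of a partial order are connected by at most $d^2$ exchanges of adjacent incomparable elements. Query all intermediate schedules. We obtain incomparable components $j,k$, with blocks $B_j,B_k$, and strings $P',Z'$ such that
$$
C(P'B_jB_kZ')\ne C(P'B_kB_jZ').
$$
By Proposition 3, $P'$ leaves ${\downarrow}j\cup{\downarrow}k$ clear.

Consider the global state after $P'$. Let $\alpha(v)$ be the state of $j$ obtained by putting $k$ in state $v$ and running $B_j$. Let $\beta(u)$ be the state of $k$ obtained by putting $j$ in state $u$ and running $B_k$. Since $j\notin{\downarrow}k$ and $k\notin{\downarrow}j$, Proposition 3 gives the following outcomes after $P'$, with all other components unchanged.

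| String | State of $j$ | State of $k$ |
|---|---|---|
| $B_jB_k$ | $\alpha(0)$ | $\beta(\alpha(0))$ |
| $B_jB_k\,r_j\,B_j$ | $\alpha(\beta(\alpha(0)))$ | $\beta(\alpha(0))$ |
| $B_kB_j$ | $\alpha(\beta(0))$ | $\beta(0)$ |

Query the middle string between $P'$ and $Z'$. If its output differs from that of the first row, then $\alpha$ is not constant. By Proposition 2, $k$ is an ancestor of $j$.

Otherwise its output differs from that of the last row. Then $\beta(\alpha(0))\neq\beta(0)$, so $j$ is an ancestor of $k$. In both cases the pair is new, because $j$ and $k$ are incomparable. ∎

### A.3 Proof of Lemma 2 (Replay)

We use recursion on $|y|$. The string $y$ is not empty, since otherwise $W$ would only reset components that are already at $0$. Write $y=xa$ with $a\in\Sigma_i$, and let $X={\downarrow}i\setminus\{i\}$.

Fix an admissible order of blocks that lists $U\setminus{\downarrow}i$ first, then $i$, and then $X$. For a string $v$, write the resulting schedule of the blocks $B_j(v)$ as $R(v)\,B_i(v)\,A(v)$. Consider the strings
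$$
\begin{aligned}
u_0&=x\,a,\\
u_1&=R(x)\,B_i(x)\,A(x)\;a,\\
u_2&=R(x)\,B_i(x)\,A(x)\;a\,\rho(X)\,A(x),\\
u_3&=R(x)\;x|_{{\downarrow}i}\;a\,\rho(X)\,A(x)\;=\;R(x)\,B_i(y)\,A(x),\\
u_4&=R(y)\,B_i(y)\,A(y),\\
u_5&=W .
\end{aligned}
$$
Query $C(Pu_tZ)$ for each $t$. By assumption, two consecutive answers differ. Two of the five cases are impossible.

- *$Pu_1$ and $Pu_2$ reach the same global state.* The string $A(x)$ is over $X$. Its two occurrences in $u_2$ start from global states that differ at most in component $i$. Every member of $X$ is an ancestor of $i$, so $i$ is an ancestor of none of them. By Proposition 2, both occurrences leave $X$ in the same states.
- *$Pu_3$ and $Pu_4$ reach the same global state.* Let $j\ne i$. If $i\notin{\downarrow}j$, then $B_j(y)=B_j(x)$. Otherwise $B_j(y)$ has one more letter $a$, directly before its final resets. These resets include $r_i$, so the two blocks have the same effect.

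The remaining cases are handled as follows.

- If the answers for $u_0,u_1$ differ, recurse on the string $x$ with suffix $aZ$.
- If the answers for $u_2,u_3$ differ, recurse on the string $x|_{{\downarrow}i}$, with closed set ${\downarrow}i$, prefix $PR(x)$, and suffix $a\,\rho(X)A(x)Z$. The prefix leaves ${\downarrow}i$ clear by Proposition 3. Also, $B_i(x)A(x)$ is a schedule of the blocks of $x|_{{\downarrow}i}$.
- If the answers for $u_4,u_5$ differ, apply Lemma 1.

We follow only one case. Each recursive call shortens the string, and it adds $O(d(|y|+d))$ letters to the prefix and suffix. Hence the procedure finds a new pair in polynomial time. ∎

### A.4 Proof of Lemma 3 (Localisation)

Let $v=y\,\rho(U\setminus K)$ and $v'=y'\rho(U\setminus K)$. We stop as soon as a new pair is found.

**Finding the component.** Take schedules for $U$ of the blocks of $v$ and of $v'$, in the same order. By Lemma 2, we may assume that substituting them for $v$ and $v'$ preserves both outputs. Replace the blocks $B_j(v)$ by $B_j(v')$ one at a time, and find a component $j$ whose replacement changes the output.

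We have $j\in K$. Otherwise the last letter of $\Sigma_j$ in both blocks would be $r_j$, and by Proposition 3 neither block would change the global state.

**Building the test.** Reorder the two schedules in the same way, so that the blocks before that of $j$ are exactly those of the components $k\in U$ with $j\prec k$. This order is admissible by transitivity. By Lemma 1, we may assume that both outputs are preserved. We obtain strings $E,E'$ with
$$
C(P\,E\,B_j(v)\,E'Z)\neq C(P\,E\,B_j(v')\,E'Z).
$$
The assumption on $K$ gives $U_j\subseteq U$. The blocks in $E$ belong to components outside $U_j$. Hence $PE$ leaves $U_j$ clear, and $\tau=(PE,\,E'Z)$ is a test for $j$. It has the stated length.

The left side of the inequality equals $\tau(v|_{{\downarrow}j})$, since the additional resets in the definition of $\tau$ act on components that are at $0$. The right side equals $\tau(v'|_{{\downarrow}j})$ for the same reason.

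**Removing the restriction.** Suppose that $\tau(v)\ne\tau(v|_{{\downarrow}j})$. Delete from $v$ the letters of the components outside ${\downarrow}j$, one component at a time. The value of $\tau$ changes at some component $k$. By Propositions 4 and 2, $k$ is an ancestor of $j$, so $(k,j)$ is a new pair. The same argument applies to $v'$.

In the remaining case, $\tau(v)\ne\tau(v')$. Since $j\in K$, we have $q_j(v)=q_j(y)$ and $q_j(v')=q_j(y')$. Thus $\tau(y)\neq\tau(y')$. ∎

### A.5 Proof of Theorem 1 (Local Resettable Cascades)

**The data.** The learner maintains:

- the order $\prec$;
- a finite prefix-closed set $Y$ of strings, initially $\{\varepsilon\}$;
- a list $T_i$ of tests for each component $i$, initially empty;
- sets $K_i\subseteq J_i$ for $0\le i\le d$, initially empty, with $j\prec i$ whenever $i\geq1$ and $j\in K_i$.

Put $K_0^+=K_0$, and $K_i^+=K_i\cup\{i\}$ for $i\ge1$. Let $\kappa_i(w)$ be the vector of values of the tests in $T_i$ on $w$. By Proposition 4, it is a function of $q_i(w)$. The *$i$-view* of $w$ is the tuple $(\kappa_j(w))_{j\in K_i^+}$.

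A *conflict* is one of the following:

- strings $y,y'\in Y$ with the same $0$-view and $C(y)\ne C(y')$;
- strings $ya,y'a\in Y$ with $a\in\Sigma_i$, such that $y,y'$ have the same $i$-view and $\tau(ya)\ne\tau(y'a)$ for some $\tau\in T_i$.

**Resolving a conflict.** For a conflict of the first kind, put $i=0$, $U=[d]$, and $P=Z=\varepsilon$. For one of the second kind with $\tau=(P,Z_\tau)$, put $U=U_i$ and $Z=a\,\rho(U_i\setminus\{i\})Z_\tau$. Define
$$
F(w)=C(P\,w|_U\,Z).
$$
Then $F(w)$ is $C(w)$ in the first case and $\tau(wa)$ in the second. Hence $F(y)\ne F(y')$. Moreover, $F(w)$ depends only on the states after $w$ of the components in $J_i$ and, if $i\ge1$, of component $i$.

Append to $y$ the resets of $U\setminus K_i^+$, one at a time. If appending $r_j$ changes $F$, then $j\in J_i$, because only component $j$ has changed. In that case add $j$ to $K_i$ and, if $i\ge1$, add $(j,i)$ to $\prec$. If $F$ never changes, try the same with $y'$.

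If neither attempt changes $F$, then Lemma 3 applies to $y|_U$ and $y'|_U$ with $K=K_i^+$. Its condition on $K$ is vacuous for $i=0$. For $i\ge1$ it follows from $K_i^+\subseteq{\downarrow}i$ and transitivity.

If the lemma returns a new pair, add it to $\prec$. Otherwise it returns a test for some $j\in K_i^+$, which we add to $T_j$. No component outside $U$ is an ancestor of $j$, so this test separates $y$ from $y'$. The earlier tests for $j$ did not separate them, since their views were equal.

Whenever $\prec$ grows, take its transitive closure and discard all tests. The sets $Y$ and $K_i$ are kept.

**The number of conflicts.** The order grows at most $d^2$ times, and the sets $K_i$ grow at most $d(d+1)$ times in total. Each added test strictly refines the partition of some $Q_j$ by $\kappa_j$. While the order is unchanged, at most $\sum_j|Q_j|$ tests are therefore added. So the learner resolves $O(d^2\sum_j|Q_j|)$ conflicts altogether.

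**The hypothesis.** When no conflict remains, build $H$ as follows. Component $i$ has the states $\kappa_i(y)$ for $y\in Y$, the initial state $\kappa_i(\varepsilon)$, and the dependency set $K_i$. For each $ya\in Y$ with $a\in\Sigma_i$, its table sends $a$ and the $i$-view of $y$ to $\kappa_i(ya)$. For each $y\in Y$, the output table sends the $0$-view of $y$ to $C(y)$. These entries are well defined because there is no conflict.

Let $r_i$ always lead to $\kappa_i(\varepsilon)$, which agrees with the entries above. Fill the remaining entries arbitrarily. This hypothesis satisfies (iii).

The learner submits $H$. On a counterexample, it adds all prefixes to $Y$, resolves the conflicts, and repeats.

**The number of counterexamples.** Call an entry $(a,c)$ of the true table $\delta_i$ *covered* if there is $ya\in Y$ such that $c$ is the configuration of $i$ after $y$. Call an entry of $\theta$ covered if some $y\in Y$ reaches it.

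Suppose that all transition entries used by a string $x$ are covered, and that its final output entry is covered too. We claim that, after each prefix $w$ of $x$, the state of $H$ is $(\kappa_j(w))_{j\in[d]}$.

This holds for $\varepsilon$. Suppose that it holds for $w$, and let $a\in\Sigma_i$ be the next letter. Choose $ya\in Y$ such that $y$ and $w$ give the same configuration of $i$. Since $K_i\subseteq J_i$, they have the same $i$-view. They also satisfy $q_i(ya)=q_i(wa)$. Thus $H$ moves component $i$ to $\kappa_i(ya)=\kappa_i(wa)$. By locality, nothing else changes in $H$ or in $C$. This proves the claim.

The same argument for the output entry gives $H(x)=C(x)$. Consequently, each counterexample covers a new entry, which proves (ii).

**Running time.** The set $Y$ has at most $1+L\|C\|$ strings, each of length at most $L$. Each new test is longer than an existing test, or than the empty pair, by $O(d(L+d))$ letters. At most $\|C\|$ tests are added before they are discarded. Hence all tests have length $O(\|C\|\,d(L+d))$.

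Finding and resolving a conflict therefore takes polynomial time, and each hypothesis has size at most $\|C\|$. Since $d\le\|C\|$, this proves (i). ∎

### A.6 Proof of Corollaries 1 and 2 (Samples and Arbitrary Cascades)

Corollary 1 follows from the simulation in Section 3, since there are at most $\|C\|+1$ equivalence queries.

For Corollary 2, run the algorithm on $C^{\mathrm{step}}$. By (iii), a hypothesis $H$ respects the given order. Dropping its resets and renaming each $(a,i)$ to $a$ therefore gives a cascade that computes $w\mapsto H(h(w))$. Submit this cascade, and stop if it is accepted.

A counterexample $x$ gives the counterexample $h(x)$ to $H$, of length at most $d|x|$. Since $h(x)$ contains none of the added resets, the entry that it newly covers corresponds to an entry of $C$. ∎

### A.7 Proof of Theorem 2 (Large Alphabets)

Keep the data and the conflict resolution of Section A.5, which never enumerate the alphabet. For each $i\ge1$ and each $i$-view $v$ that occurs in $Y$, fix a string $y_v\in Y$ with that view.

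For each $\tau\in T_i$, run a copy of the learner for $\Phi_i$ on the target $a\mapsto\tau(y_va)$. By Proposition 4, this target is one of the sets in the statement. Each of its membership queries costs one query to $C$.

In the hypothesis, a letter $a\ne r_i$ of component $i$ under the view $v$ leads to the vector of predictions of these copies. Under an unseen view it does nothing. Resets and outputs are handled as before.

On a counterexample $x$, add its prefixes to $Y$. For each prefix $wa$ with $a\in\Sigma_i$, also add $y_va$ if the $i$-view $v$ of $w$ was already known. If a conflict or a new view appears, including a new $0$-view, resolve all conflicts and restart all copies.

Otherwise $\kappa_i(wa)=\kappa_i(y_va)$ at every step of $x$. If all predictions along $x$ were correct, the hypothesis would follow the vectors $\kappa_j$ and would output $C(x)$. Hence some copy made a wrong prediction. We find it by queries and give that copy its counterexample.

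There are $O(d^2N)$ conflicts, and at most $N$ new views appear between two of them. So there are polynomially many restarts, each followed by at most $N^2$ copies. Each restart increases the maximum length of the strings $y_v$ by at most one beyond the length of counterexamples. The total time is therefore polynomial. ∎

### A.8 Proof of Theorem 3 (Flip-Flops and Counters)

Call a string *effective* if each of its letters changes the global state when it is read.

**A linear description.** Let $n_a(u)$ be the number of occurrences of $a$ in $u$. Let $\varphi(u)$ be the vector over $\mathbb F_2$ that consists of the constant $1$ and, for each letter $a$, the indicators
$$
[n_a(u)=c]\quad(0\le c<s),\qquad [n_a(u)\equiv c \bmod p]\quad(0\le c<p\le s).
$$
It has at most $2ks^2$ coordinates. Its tensor power $\psi(u)=\varphi(u)^{\otimes m}$ has at most $D$.

On effective strings, every indicator $[q_i(u)=q]$ is a linear function of $\varphi(u)$. For a one-state component this is immediate. A two-state component changes on each of its letters, so its state is the parity of $\sum_{a\in\Sigma_i}n_a(u)$. A one-letter counter with letter $a$ is in state $f^{n_a(u)}(0)$. The set $\{n:f^n(0)=q\}$ is empty, or a single number below $s$, or a residue class modulo some $p\le s$ with some numbers below $s$ removed. Each case is linear in the listed indicators.

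It follows that, on effective strings, the indicator of a joint state of at most $m$ components is linear in $\psi(u)$. An $m$-conjunctive set is defined by the vanishing of such indicators. Hence there are subspaces $V_a$ and $V_{\mathrm{out}}$ such that, for all effective $u$,
$$
ua\text{ is effective}\iff\psi(u)\in V_a,\qquad C(u)=1\iff\psi(u)\in V_{\mathrm{out}} .
$$

**The hypothesis.** The learner maintains subspaces $W_a\subseteq V_a$ and $W_{\mathrm{out}}\subseteq V_{\mathrm{out}}$, initially zero. Define $e(\varepsilon)=\varepsilon$ and
$$
e(wa)=\begin{cases}e(w)\,a&\text{if }\psi(e(w))\in W_a,\\ e(w)&\text{otherwise.}\end{cases}
$$
By induction, $e(w)$ is always effective. Let $H(w)=1$ exactly when $\psi(e(w))\in W_{\mathrm{out}}$. Then $H(w)=1$ implies $C(e(w))=1$.

**Counterexamples.** Let $x=a_1\dots a_\ell$ be a counterexample, and put
$$
b_t=C\big(e(a_1\dots a_t)\,a_{t+1}\dots a_\ell\big).
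$$
Then $b_0=C(x)\neq H(x)$. Query $b_\ell$.

If $b_\ell\ne H(x)$, then $H(x)=0$ and $C(e(x))=1$. So $\psi(e(x))$ lies in $V_{\mathrm{out}}\setminus W_{\mathrm{out}}$, and we extend $W_{\mathrm{out}}$ by it.

Otherwise $b_0\ne b_\ell$, and binary search finds $t$ with $b_{t-1}\neq b_t$. Put $u=e(a_1\dots a_{t-1})$, $a=a_t$, and $z=a_{t+1}\dots a_\ell$. The map $e$ must have dropped $a$, since otherwise the two queried strings would coincide. Thus $\psi(u)\notin W_a$ and $C(uaz)\ne C(uz)$. The latter shows that $a$ changes the state after $u$. So $\psi(u)\in V_a$, and we extend $W_a$ by it.

Each counterexample raises the dimension of one of $k+1$ subspaces, and each dimension is at most $D$. All other work is linear algebra in dimension at most $D$. ∎

### A.9 Proof of Theorem 4 (Hardness)

If one-way functions exist, there is a family of functions $F_\sigma:\{0,1\}^n\to\{0,1\}$, computable in polynomial time from the key $\sigma$, that no polynomial-time oracle algorithm distinguishes from a random function when the key is random (Goldreich, Goldwasser, and Micali 1986; Håstad et al. 1999).

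Take a polynomial-size circuit for $F_\sigma$ with fan-in at most two. The key bits are constant gates, so the wiring does not depend on the key. By adding identity gates and removing unused gates, we may assume that:

- the gates are arranged in layers, and layer $0$ consists of the inputs;
- a gate reads only gates of the preceding layer;
- the last layer consists of the output gate, and every other gate is read by some gate.

Let $g_{\ell,1},g_{\ell,2},\dots$ be the gates of layer $\ell$. Each input has two *evaluation letters*, one for each value. Every other gate has one evaluation letter. Let $\mathrm{enc}(x)$ list the letters for the input $x$, and then those of the other gates, layer by layer and in order.

**The reduction.** In each of (a)–(d) we build a network $C_\sigma$ of polynomial size with two properties. First, $C_\sigma(\mathrm{enc}(x))=F_\sigma(x)$. Second, for every string $w$, the value $C_\sigma(w)$ can be computed in polynomial time with at most one call to $F_\sigma$ and without the key. The sets $\Sigma_i$, the sets $J_i$, and the resets do not depend on the key.

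A PAC learner for the distribution of $\mathrm{enc}(x)$, with $x$ uniform, can then be run with oracle access to $F_\sigma$. For $\epsilon=\eta=1/10$, its hypothesis predicts $F_\sigma$ on a fresh input with probability above $4/5$. With a random function as the oracle and the same time limit, that probability exceeds $1/2$ only negligibly. This contradicts pseudorandomness. An efficient exact learner would give such a PAC learner, by Section 3.

In (a)–(c), each gate is a component with the three states *empty*, $0$, and $1$, and it is initially empty. The network accepts when the output gate holds $1$. A gate can *fire* only on one of its evaluation letters, and only if the gates that it reads in the circuit are non-empty. It then stores the value computed from them. An input stores the value named by its letter.

**(a)** A gate fires on its evaluation letter if it is empty and the gates that it reads are not. Stored values never change. Which gates fire, and when, is determined by the string alone. If the output gate is non-empty, then all inputs are, and it holds $F_\sigma(x)$ for the stored input $x$. This gives both properties. The network is a local cascade of degree at most two.

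**(b) and (c)** Give every gate a reset letter that empties it. The *guards* of $g_{\ell,j}$ are $g_{\ell,j+1}$ and $g_{\ell+1,1}$, where these exist.

In (b), a gate fires on its evaluation letter if the gates that it reads are non-empty and its guards are empty. This is a local resettable network of degree at most four.

In (c), a gate fires on its evaluation letter if the gates that it reads are non-empty. The letter also empties the guards, unconditionally. This is a resettable cascade of degree at most two, with at most three components per letter.

In both networks $\mathrm{enc}(x)$ evaluates the circuit. The pattern of empty gates and firings is again determined by the string alone. Both networks satisfy the following condition:
$$
\text{immediately after a gate fires, its guards are empty.}\tag{$*$}
$$

Call a layer *full* if none of its gates is empty. Suppose that a layer $\ell\ge1$ is full after step $t$, and let $t_j\le t$ be the last step at which $g_{\ell,j}$ fired.

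By $(*)$, we have $t_1<t_2<\cdots$. The gate $g_{\ell,1}$ is non-empty after every step from $t_1$ to $t$. By $(*)$ again, no gate of layer $\ell-1$ fires during these steps. So these gates can only keep their values or become empty.

Each gate of layer $\ell-1$ is read while non-empty at some step $t_j$. It therefore held the same value just before step $t_1$. Hence layer $\ell-1$ was full just before step $t_1$, and the present contents of layer $\ell$ are computed from its contents at that moment.

If the output gate is non-empty at the end of $w$, we iterate this argument down to layer $0$. It gives a moment at which the inputs were full, with some value $x$, and the output gate holds $F_\sigma(x)$. This moment and $x$ are computable from $w$ alone. If the output gate is empty, then $C_\sigma(w)=0$. This proves the second property.

**(d)** Represent a gate $g$ by two flip-flops $g^0,g^1$ that can only be set. Say that $g$ *holds* $b$ if $g^b$ is set and $g^{1-b}$ is not. The letter of an input for the value $b$ sets the corresponding flip-flop. The letter of any other gate $g$ sets $g^b$ if the gates that it reads hold values whose result is $b$. The network accepts when the flip-flop for the value $1$ of the output gate is set.

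An input whose two flip-flops are set never holds a value again. So each input holds at most one value during a run. By induction on the layers, each other gate only ever sets the flip-flop for its circuit value on these inputs. Whether a gate holds a value is determined by the string alone. This gives both properties. The network is a cascade of degree at most four, with at most two flip-flops per letter.

**(e)** Use one flip-flop per gate, with a reset letter. Its evaluation letter stores the result computed from the current states of the gates that it reads, or the named value in the case of an input. This is a local resettable cascade of degree at most two, and it outputs $F_\sigma(x)$ on $\mathrm{enc}(x)$. Without membership queries, the reduction needs only this property. ∎
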